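# Do the Errors of Scalar-on-Function Regression Add Up?

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for scalar-on-function regression are usually sums of statistical, approximation, truncation, and discretization errors. We show that in the continuous functional model the exact minimax risk is a maximum rather than a sum. For a $\gamma$-Hölder functional of Sobolev-smooth curves observed through any linear map, the risk is asymptotic to an explicit constant times $\max\{\delta_n,r\}^{2\gamma}$. Here $\delta_n$ is the $n$-point packing radius of the Sobolev ball and $r$ is the radius of information of the map. Least squares over a fully connected ReLU network with alternating narrow and wide layers attains this risk, constant included, with hidden layers chosen from $n$ alone. We give two applications. (i) On an equispaced grid, truncation and discretization are asymptotically free if and only if the numbers of coefficients and grid points reach a threshold of order $\log n$. (ii) With $M$ random points per curve, the limiting relative loss is exponentially small in $M/\log n$.

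## 1 Introduction

A regression on curves loses information in two ways: finitely many subjects are sampled, and finitely many numbers are recorded for each. Liu and Chatla (2026) quantify both losses for a deep neural network (DNN) whose inputs are $D$ basis coefficients computed from a grid of size $M$. Their risk bound is a sum of four terms. This form suggests that every finite $D$ and $M$ carries a price, paid on top of the price of a finite sample.

We ask whether that is so. Rates cannot decide the question, because a sum and a maximum have the same order. The answer lies in the leading constant, which matters a great deal here. The risk decays like a power of $\log n$, so recovering a constant factor requires raising the sample size to a power.

For fully observed curves, Meister (2016) finds the logarithmic minimax rate and leaves sharp asymptotics open. Shi et al. (2025) and Liu and Chatla (2026) reach this rate with DNNs up to powers of $\log\log n$. Related orders for Lipschitz operators are studied by Lanthaler (2024), Adcock et al. (2025), and Liu (2026). Exact constants are understood for each loss separately. The error caused by partial observation is the subject of optimal recovery (Micchelli and Rivlin, 1977). The scale at which a real-valued class becomes learnable is identified by Long (2001) and Aiyer et al. (2026), and the fully observed case of our result is close in spirit to their work. To our knowledge, the way the two losses combine when they are comparable has not been studied.

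This paper makes three contributions.

(i) We determine the asymptotic minimax risk under an arbitrary linear observation scheme. It is the larger of the risk due to the finite sample and the risk due to partial observation. The smaller of the two has no first-order effect, even when they are equal.

(ii) We show that a least squares DNN attains this risk without knowledge of either smoothness parameter. The noise needs only a finite variance.

(iii) For trapezoidal coefficients on an equispaced grid, we find a sharp threshold beyond which more coefficients and more grid points are of no use. We also treat subject-specific fixed and random grids.

Section 2 states the general results. Sections 3 and 4 apply them to common and subject-specific grids, and Section 5 discusses limitations. All proofs are in Appendix A.

## 2 General Framework

Let $\{\varphi_k\}_{k\ge1}$ be an orthonormal basis of $L_2([0,1])$, and fix $m\ge1$. For a $q$-dimensional curve $x$ with components $\sum_k\xi_{jk}\varphi_k$, write
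$$\|x\|^2=\sum_{j=1}^q\sum_{k\ge1}\xi_{jk}^2,\qquad \|x\|_{\mathcal H}^2=\sum_{j=1}^q\sum_{k\ge1}k^{2m}\xi_{jk}^2,$$
and let $\mathcal H=\{x:\|x\|_{\mathcal H}<\infty\}$. The pairs $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)$, where $Y=F_0(X)+\epsilon$.

**Assumption A1.** *For fixed positive constants $C_{\mathcal F},C_\gamma,R,C_\epsilon$ and $0<\gamma\le1$:*

*(i) $|F_0(x)|\le C_{\mathcal F}$ and $|F_0(x)-F_0(x')|\le C_\gamma\|x-x'\|^\gamma$ for all $x,x'$;*

*(ii) $\mathbb E\|X\|_{\mathcal H}^2\le R^2$;*

*(iii) $\mathbb E(\epsilon\mid X)=0$ and $\mathbb E(\epsilon^2\mid X)\le C_\epsilon$.*

Let $\mathcal P$ be the set of all such models. This is the class in Theorem 4 of Liu and Chatla (2026), with the constants named separately and with the moment bound placed on the sum over the $q$ components.

### 2.1 Exact Minimax Risk

Each curve is observed through a known bounded linear map $\Lambda=\Lambda_n$ from $\mathcal H$ into a separable Hilbert space. Examples are grid values, exact or numerically computed coefficients, and the identity. With $X^*$ an independent test curve, define
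$$\mathcal E(f)=\mathbb E_{X^*}|f(\Lambda X^*)-F_0(X^*)|^2,\qquad \mathcal R_n(\Lambda)=\inf_{\widehat f}\sup_{\mathcal P}\mathbb E\,\mathcal E(\widehat f),$$
where $\widehat f$ ranges over estimators based on $\{(\Lambda X_i,Y_i)\}_{i\le n}$. The *packing radius* and the *radius of information* are
$$\delta_n=\frac12\sup_{\|x_1\|_{\mathcal H},\dots,\|x_n\|_{\mathcal H}\le1}\ \min_{i\ne j}\|x_i-x_j\|,\qquad r(\Lambda)=\sup\{\|u\|:\Lambda u=0,\ \|u\|_{\mathcal H}\le1\}.$$
Put $\psi(\rho)=\frac14C_\gamma^2(2R\rho)^{2\gamma}$, and write $a_n\sim b_n$ when $a_n/b_n\to1$.

**Theorem 1.** *For every sequence of observation maps with $r(\Lambda_n)\to0$,*
$$\mathcal R_n(\Lambda_n)\sim\psi\big(\max\{\delta_n,\,r(\Lambda_n)\}\big).\tag{2.1}$$

For fully observed curves the risk is asymptotic to $\psi(\delta_n)$. The quantity $\psi(r)$ is a lower bound even when $F_0$ and the law of $X$ are known. Theorem 1 says that facing both difficulties is no harder than facing the worse one. A formula with $\delta_n+r$ would overstate the risk by the factor $4^\gamma$ at $\delta_n=r$. The packing radius is located by Lemma 1:
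$$\Big(\frac12-o(1)\Big)\Big(\frac{qm}{\log n}\Big)^m\le\delta_n\le\Big(\frac1{\sqrt2}+o(1)\Big)\Big(\frac{qm}{\log n}\Big)^m.\tag{2.2}$$

Informally, the two difficulties compete for the same smoothness budget. When exact coefficients are recorded, the observed and hidden parts of a curve are orthogonal in both norms. Dividing the budget between them then produces only a weighted average of $\delta_n^2$ and $r^2$. For grid values there is no such orthogonality, and the cross terms can be as large as the main terms. The key step of the proof, Lemma 2, controls them through a four-point identity.

### 2.2 Functional Deep Network Estimation

Now let $\Lambda$ take values in $\mathbb R^d$, and let $\sigma(t)=\max\{t,0\}$. We use an architecture that repeats the bottleneck of Liu and Chatla (2026).

**Example 1** (Alternating-width DNN). The class $\mathcal F_{\rm AW}(W_1,W,L,C_{\mathcal F})$ consists of the fully connected ReLU networks with $L$ hidden layers of widths $W_1,W,W_1,W,\dots$, with output clipped to $[-C_{\mathcal F},C_{\mathcal F}]$. Such a network has $S=O(dW_1+LW_1W)$ parameters.

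Choose
$$\ell=\big\lceil e^{\sqrt{\log n}}\big\rceil,\qquad W_1=L=\ell,\qquad W=\lfloor n/\ell^4\rfloor.\tag{2.3}$$
Let $\widehat f_{\rm AW}$ be any estimator that minimizes $n^{-1}\sum_i(Y_i-f(\Lambda X_i))^2$ over this class to within $1/n$.

**Theorem 2.** *If $r(\Lambda_n)\to0$ and $d\le W$, then $\sup_{\mathcal P}\mathbb E\,\mathcal E(\widehat f_{\rm AW})\sim\mathcal R_n(\Lambda_n)$.*

The choice (2.3) involves none of $m,\gamma,R,C_\gamma$, so one estimator is asymptotically minimax for all of them. In the proof, the wide layers store reference curves. The narrow layers run a convex optimization over the curves that agree with the observed input.

**Remark 1** (Equal-width networks). *Take $W_1=W=\lfloor\sqrt n/\ell^2\rfloor\ge d$ and $L=\ell$. The same proof gives the upper bound $(1+o(1))\psi(\max\{\delta_{\lceil\sqrt n\rceil},r(\Lambda_n)\})$. This has the optimal order, but with $\sqrt n$ in place of $n$. We do not know whether that loss is real.*

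## 3 Application I – A Common Equispaced Grid

In this section and the next, we use the trigonometric basis $\varphi_1=1$, $\varphi_{2k}(t)=\sqrt2\cos2\pi kt$, $\varphi_{2k+1}(t)=\sqrt2\sin2\pi kt$. Let $\Lambda_{D,M}X$ consist of the first $D$ coefficients of each component, computed by the trapezoidal rule on $\{0,1/M,\dots,1\}$. These are the network inputs of Liu and Chatla (2026). Define $M_n^*=\delta_n^{-1/m}$.

**Theorem 3.** *Let $D$ be odd and $\min\{D,M\}\to\infty$. Then*
$$\mathcal R_n(\Lambda_{D,M})\sim\psi\big(\max\{\delta_n,\ D^{-m},\ M^{-m}\}\big).$$
*In particular, this risk is asymptotic to the risk for fully observed curves if and only if*
$$\liminf_{n\to\infty}\ \min\{D,M\}/M_n^*\ge1.$$
*If the raw grid values are used, the same statements hold with $D=\infty$.*

The three entries of the maximum correspond to the finite sample, truncation, and discretization. By (2.2),
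$$\big(2^{1/(2m)}-o(1)\big)\frac{\log n}{m}\le qM_n^*\le\big(2^{1/m}+o(1)\big)\frac{\log n}{m}.$$
For $m=2$, the total number of measurements needed per subject is thus eventually between $0.59\log n$ and $0.71\log n$, for every fixed $q$. Below the threshold, the risk has the explicit asymptotic form $4^{\gamma-1}C_\gamma^2R^{2\gamma}\min\{D,M\}^{-2m\gamma}$, and more subjects do not help. Above it, more measurements do not help. By comparison, the discretization term $D^{3\gamma}M^{-2\gamma}$ of Liu and Chatla (2026) falls to the level of their truncation term only when $M\gtrsim D^{m+3/2}$.

## 4 Application II – Subject-specific Grids

We now let the grid vary with the subject and, if desired, with the component. The estimator sees the grids and the values on them. As in Liu and Chatla (2026), the risk is averaged over $n$ test curves, the $i$th of which follows the sampling scheme of subject $i$. Denote the minimax value of this average by $\overline{\mathcal R}_n$.

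**Assumption A2.** *Every grid contains $0$ and $1$. The grids are independent across subjects and independent of $\{(X_i,Y_i)\}_{i\le n}$.*

**Theorem 4.** *Suppose that Assumption A2 holds.*

*(i) (Fixed design) If all gaps are at most $(1+o(1))/M_n^*$, then $\overline{\mathcal R}_n\sim\psi(\delta_n)$.*

*(ii) (Random design) Let $m$ be an integer and $M\ge\log n$. Suppose that each grid has at least $M-1$ interior points, drawn independently from a density bounded below by $c_M>0$. Then*
$$1-o(1)\le\frac{\overline{\mathcal R}_n}{\psi(\delta_n)}\le1+Ce^{-cM/\log n}+o(1),$$
*where $c,C>0$ depend only on $m$, $q$, and $c_M$.*

Part (i) needs no lower bound on the gaps, and Theorem 3 shows that its condition cannot be relaxed by any constant factor. In part (ii), a random grid with $M\asymp\log n$ points has a largest gap of order $\log\log n/\log n$, so part (i) does not apply. Long gaps nevertheless do little harm, because a curve that is independent of the grid cannot concentrate its roughness on them.

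## 5 Conclusion and Limitations

In the continuous functional model with a common observation scheme, only the largest source of error affects the minimax risk to first order. A fully connected network fitted by least squares achieves this risk.

Several questions remain. First, we have not determined the limit of $\delta_n(\log n)^m$, or shown that it exists. This is a packing problem resembling that of spherical codes, and (2.2) leaves a factor $2^\gamma$ in the numerical value of $\psi(\delta_n)$. The asymptotic equivalences above do not depend on resolving it. Second, for random grids we do not know whether the loss vanishes at a finite value of $M/\log n$. Finally, our results concern worst-case designs, curves recorded without measurement error, and near-global minimizers. They are asymptotic, and we make no claim about moderate sample sizes.

## A Technical Proofs

After rescaling $X$ and $Y$, we may take $R=C_\gamma=1$. Throughout, $n$ is large, and all constants and $o(\cdot)$ terms are uniform over $\mathcal P$. With $\ell$ and $W$ as in (2.3), put
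$$J=\lfloor W/2\rfloor,\qquad N=\lfloor W/\ell\rfloor,\qquad \eta=1/\lceil(\log n)^{4m}\rceil.$$
Every fixed power of $1/\eta$ is $o(\ell)$.

The *fiber* of $x$ is $\{x'\in\mathcal H:\Lambda x'=\Lambda x\}$. Events and functions defined below by quantifying over a fiber arise from projections of Borel sets, so they are universally measurable.

Call a Hilbert norm $\|\cdot\|_*$, equivalent to $\|\cdot\|_{\mathcal H}$, *admissible for* $\Lambda$ if
$$\|x\|_*\ge\delta_N\|x\|_{\mathcal H}\ \text{ for all }x,\qquad \|u\|_*\ge\|u\|\ \text{ whenever }\Lambda u=0.\tag{A.1}$$
The basic example is $\rho\|\cdot\|_{\mathcal H}$ with $\rho=\max\{\delta_N,r(\Lambda)\}$.

### A.1 Preliminary Lemmas

**Lemma 1.** *The bounds (2.2) hold. If $N_1\to\infty$ and $2\le N_2=N_1^{o(1)}$, then $\delta_{N_1N_2}\sim\delta_{N_1}$. In particular, $\delta_N\sim\delta_n\sim\delta_{n\ell}$.*

*Proof.* Consider a Hilbert ellipsoid whose $k$th semi-axis is asymptotic to $ck^{-m}$. The least radius $e_n$ of a cover by $n$ balls satisfies $e_n\sim c(m/\log n)^m$ (Luschgy and Pagès, 2004; Allard and Bölcskei, 2026, Theorem 15). For the unit ball of $\mathcal H$ we have $c=q^m$.

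A maximal subset of this ball with pairwise distances exceeding $2\delta_n$ has fewer than $n$ points. Hence $e_n\le2\delta_n$. For the other bound we use the averaging argument of Rankin (1955). Among $k$ points in a ball of radius $e$, the mean squared pairwise distance is at most $2e^2k/(k-1)$. By pigeonhole, $4\delta_n^2\le2e_{\lfloor n/k\rfloor}^2k/(k-1)$. Letting $n\to\infty$ and then $k\to\infty$ proves (2.2).

Next fix an integer $s\ge2$. In each component, let $U_1$ send $\varphi_k$ to the $k$th basis function whose index is not divisible by $s$. That index is at most $ks/(s-1)$. Let $U_2\varphi_k=\varphi_{sk}$. Both maps are $L_2$ isometries, and their ranges are orthogonal in both norms.

By compactness, there are configurations $\{x_i\}$ and $\{x_j'\}$ attaining $\delta_{N_1}$ and $\delta_{N_2}$. The $N_1N_2$ points $U_1x_i/\delta_{N_1}+U_2x'_j/\delta_{N_2}$ are at mutual distance at least $2$. Bounding their $\mathcal H$-norms gives
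$$\delta_{N_1}^{-2}\le\delta_{N_1N_2}^{-2}\le\Big(\frac s{s-1}\Big)^{2m}\delta_{N_1}^{-2}+s^{2m}\delta_{N_2}^{-2}.$$
By (2.2), $\delta_{N_1}/\delta_{N_2}\to0$. Since $s$ is arbitrary, the claim follows. □

**Lemma 2.** *Let $\|\cdot\|_*$ be admissible for $\Lambda$, and let $a,a'>0$. Suppose that at least $3N/\eta$ pairs $(x_i,x_i')$ satisfy*
$$\Lambda x_i=\Lambda x_i',\qquad\|x_i\|_*\le a,\qquad\|x_i'\|_*\le a'.$$
*Then $\|x_i'-x_j\|\le(1+\eta)(a+a')$ for some $i\ne j$.*

*Proof.* The numbers $\langle x_i,x_i'\rangle_*/(aa')$ lie in $[-1,1]$. By pigeonhole, $N$ of them lie in an interval $[s-\eta,s]$. Keep only these indices, and set $w_i=x_i/a+x_i'/a'$. Then $\|w_i\|_*^2\le2+2s$.

By the first condition in (A.1) and the definition of $\delta_N$, there are $i\ne j$ with $\|w_i-w_j\|^2\le4(2+2s)$. The inequality $4\langle u,u'\rangle\le\|u+u'\|^2$ now gives
$$\langle x_i-x_j,\,x_i'-x_j'\rangle\le\frac{aa'}4\|w_i-w_j\|^2\le aa'(2+2s).$$
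By the second condition in (A.1),
$$\|x_i-x_i'\|^2\le\|x_i-x_i'\|_*^2\le a^2+a'^2-2aa'(s-\eta),$$
and the same holds for $j$. Substitute these bounds into the identity
$$\frac{\|x_i'-x_j\|^2+\|x_j'-x_i\|^2}2=\frac{\|x_i-x_i'\|^2+\|x_j-x_j'\|^2}2+\langle x_i-x_j,\,x_i'-x_j'\rangle.$$
The terms in $s$ cancel, and the right side is at most $(a+a')^2+2\eta aa'$. One of the two distances on the left therefore satisfies the stated bound. □

Let $\tau(x)=\eta\lfloor F_0(x)/\eta\rfloor$, and let $\alpha(x)$ be the least positive multiple of $\eta$ that is at least $\|x\|_*$. Independently of $X$, draw i.i.d. *reference curves* $x_1,\dots,x_J$ from the law of $X$ conditioned on $\|X\|_{\mathcal H}\le1/\eta$.

Call $X$ *covered* if $\max\{\|X\|_{\mathcal H},\|X\|_*\}\le1/\eta$ and, for every $x$ in the fiber of $X$, some $j$ satisfies
$$\tau(x_j)=\tau(X),\qquad\|x-x_j\|\le(1+\eta)\big(\alpha(x)+\alpha(X)\big).\tag{A.2}$$

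**Lemma 3.** *If $\|\cdot\|_*$ is admissible for $\Lambda$, then $\mathbb P(X\text{ is not covered})\le C\eta^2(1+\mathbb E\|X\|_*^2)$.*

*Proof.* We use a leave-one-out argument, as in Haussler et al. (1994). Markov's inequality handles the two norm conditions. Condition on $\|X\|_{\mathcal H}\le1/\eta$ and set $x_0=X$. Then $x_0,\dots,x_J$ are exchangeable.

Call $i\in\{0,\dots,J\}$ *bad* if $\|x_i\|_*\le1/\eta$ and the fiber of $x_i$ contains a point $x_i'$ with $\|x_i'\|_*\le4/\eta^2$ such that
$$\|x_i'-x_j\|>(1+\eta)\big(\alpha(x_i')+\alpha(x_i)\big)\quad\text{for all }j\ne i\text{ with }\tau(x_j)=\tau(x_i).$$
Group the bad indices by the triple $(\tau(x_i),\alpha(x_i),\alpha(x_i'))$. There are at most $C\eta^{-6}$ groups, and by Lemma 2 each has fewer than $3N/\eta$ members. Thus index $0$ is bad with probability at most $CN\eta^{-7}/(J+1)\le\eta^2$.

Suppose that $0$ is not bad and $\|X\|_*\le1/\eta$. Then (A.2) can be met for all $x$ in the fiber with $\|x\|_*\le4/\eta^2$. Taking $x=X$ gives an index $j$ with $\tau(x_j)=\tau(X)$ and $\|X-x_j\|\le4/\eta$. This index also serves every $x$ in the fiber with $\|x\|_*>4/\eta^2$, because
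$$\|x-x_j\|\le\|x-X\|_*+4/\eta\le(1+\eta)\|x\|_*+\|X\|_*.\qquad\square$$

In the next two lemmas the observation maps $\Lambda_i$ may be random and subject-specific, with the independence properties of Assumption A2. A predictor is then a function of $Z_i=(\Lambda_i,\Lambda_iX_i)$, and $\mathcal E$ is the averaged risk.

**Lemma 4.** *Let $\mathcal G$ be a class of predictors bounded by $C_{\mathcal F}$. Suppose that its restriction to any $n$ inputs has a $1/n$-net in the maximum norm of size at most $e^H$. If $\widehat g$ minimizes the empirical squared loss over $\mathcal G$ to within $1/n$, then*
$$\mathbb E\,\mathcal E(\widehat g)\le\inf_{g\in\mathcal G}\mathcal E(g)+C\sqrt{(H+1)/n}.$$

*Proof.* Put $h_{g,i}=g(Z_i)^2-2Y_ig(Z_i)$. The mean of $n^{-1}\sum_ih_{g,i}$ differs from $\mathcal E(g)$ by a constant that does not depend on $g$. By symmetrization, the excess over the infimum is at most
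$$\frac1n+4\,\mathbb E\sup_g\Big|\frac1n\sum_i\vartheta_ih_{g,i}\Big|,$$
where the $\vartheta_i$ are independent signs. Condition on the data and pass to the net, at an expected cost of $C/n$. The maximal inequality for finitely many sub-Gaussian sums bounds what remains by
$$\frac{C\sqrt{H+1}}n\Big(\sum_i(1+Y_i^2)\Big)^{1/2}.$$
Take expectations and use $\mathbb EY_i^2\le C$. □

### A.2 Proofs of Results in Section 2

For $\delta_N\le\rho\le1$, let $A_0=(1-\gamma)(2\rho)^\gamma$ and $A_1=\gamma(2\rho)^{\gamma-1}$. Concavity and (2.2) give
$$t^\gamma\le A_0+A_1t\ \ (t\ge0),\qquad\frac{A_0}2+A_1\rho=\sqrt{\psi(\rho)},\qquad\eta=o(\rho^2),\qquad\eta A_1=o(\rho^\gamma).\tag{A.3}$$

**Lemma 5.** *Suppose that each $\Lambda_i$ measurably determines an admissible norm $\|\cdot\|_{*i}$. Suppose also that, for some $\rho\le1$,*
$$\frac1n\sum_{i=1}^n\mathbb E\|x\|_{*i}^2\le\rho^2\|x\|_{\mathcal H}^2\quad\text{for all }x\in\mathcal H.$$
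*Then the minimax risk is at most $(1+o(1))\psi(\rho)$.*

*Proof.* By (A.1), $\rho\ge\delta_N$, so (A.3) applies.

**Step 1:** We take the lower Lipschitz envelope of the reference values (McShane, 1934; see Gottlieb et al., 2017, for its use in regression) and minimize it over the fiber with a penalty. With $y_j=F_0(x_j)$, define
$$G_i(z)=\inf_{\Lambda_ix=z}\Big\{\max_{j\le J}\big(y_j-A_1\|x-x_j\|\big)+(1+\eta)A_1\|x\|_{*i}\Big\}-\frac{A_0}2.$$
Taking $x=X$ and using (A.3), we get
$$G_i(\Lambda_iX)\le F_0(X)+A_0/2+(1+\eta)A_1\|X\|_{*i}.$$
If $X$ is covered for $\Lambda_i$, choose $j$ by (A.2) for each $x$ in the fiber. This gives
$$G_i(\Lambda_iX)\ge F_0(X)-\eta-A_0/2-(1+\eta)A_1(\|X\|_{*i}+2\eta).$$
Hence, for covered $X$,
$$|G_i(\Lambda_iX)-F_0(X)|\le A_0/2+(1+\eta)A_1\|X\|_{*i}+C\eta(1+A_1).\tag{A.4}$$

**Step 2:** Clip $G_i$ to $[-C_{\mathcal F},C_{\mathcal F}]$, which preserves (A.4). Apply Lemma 3 conditionally on $\Lambda_i$ and average over $i$. Uncovered curves contribute at most $C\eta^2=o(\psi(\rho))$ to the risk. By Minkowski's inequality, (A.3), and (A.4), the risk averaged over the reference curves is at most $(1+o(1))\psi(\rho)$. Some realization of the reference curves satisfies the same bound.

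**Step 3:** By the entropy estimate quoted in Lemma 1, the ball $\{\|x\|_{\mathcal H}\le1/\eta\}$ has an $\eta$-net in $L_2$ with at most $\exp(C\eta^{-2})$ elements. Round each $x_j$ to this net and each $y_j$ to $\eta\mathbb Z$. This changes $G_i$ by at most $\eta(1+A_1)=o(\rho^\gamma)$.

All rounded predictors belong to one finite class, which does not depend on the unknown model. The logarithm of its size is at most $CJ\eta^{-2}\le n/\ell$. Since $\ell^{-1/2}=o(\psi(\rho))$, Lemma 4 completes the proof. □

*Proof of Theorem 1.* The upper bound follows from Lemmas 1 and 5, with the norm $\rho\|\cdot\|_{\mathcal H}$ and $\rho=\max\{\delta_N,r(\Lambda)\}$.

For the lower bound we take $\epsilon=0$ and specify $F_0$ on finite sets. In each case it extends to a function satisfying Assumption A1(i), by the formula $x\mapsto\max_j\{F_0(x_j)-\|x-x_j\|^\gamma\}$ followed by clipping.

First, let $\Lambda u=0$ and $\|u\|_{\mathcal H}\le1$. Take $X=\pm u$ with equal probabilities and $F_0(\pm u)=\pm\sqrt{\psi(\|u\|)}$. The test observation is always zero, so every estimator has risk at least $\psi(\|u\|)$. Thus $\mathcal R_n(\Lambda)\ge\psi(r(\Lambda))$.

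Second, let $X$ be uniform on a configuration attaining $\delta_{n\ell}$. Give its points the values $\pm\sqrt{\psi(\delta_{n\ell})}$ with independent random signs. With probability at least $1-1/\ell$, the test curve is not a training curve. Its sign is then independent of everything available to the estimator. The Bayes risk is therefore at least $(1-1/\ell)\psi(\delta_{n\ell})\sim\psi(\delta_n)$, even when the curves are fully observed. □

*Proof of Theorem 2.* Let $\rho=\max\{\delta_N,r(\Lambda)\}$ and $\|\cdot\|_*=\rho\|\cdot\|_{\mathcal H}$. The proof has four steps.

**Step 1:** We first reduce the dimension. Projections in this step are orthogonal in $\mathcal H$. Let $P$ project onto $(\ker\Lambda)^\perp$, and let $\mathcal V_0$ be spanned by the first $1/\eta$ basis functions in each component. The space $\mathcal V=P\mathcal V_0+(I-P)\mathcal V_0$ contains $\mathcal V_0$ and has dimension at most $2q/\eta$. It is invariant under $P$, so its projection $P_{\mathcal V}$ commutes with $P$.

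Put $\widetilde X=P_{\mathcal V}X$. Then $\|\widetilde X\|_{\mathcal H}\le\|X\|_{\mathcal H}$ and $\|X-\widetilde X\|\le\eta\|X\|_{\mathcal H}$. Consequently,
$$\mathbb E|F_0(X)-F_0(\widetilde X)|^2\le\eta^{2\gamma}=o(\psi(\rho)).$$
Moreover, $y=P\widetilde X=P_{\mathcal V}PX$ is a linear function of $\Lambda X$, so the first layer can compute its coordinates. In Steps 2 and 3 we write $X$ for $\widetilde X$, and the reference curves lie in $\mathcal V$.

**Step 2:** For each value $\theta$ taken by $\tau$ on the reference curves, let $d_\theta(x)=\min\{\|x-x_j\|:\tau(x_j)=\theta\}$. For $a,b\in\{\eta,2\eta,\dots,1/\eta\}$, define
$$V_{\theta ab}(y)=\min_{v\in\mathcal V\cap\ker\Lambda}\Big\{(1+\eta)^2(a+\eta+b)\Big(a+\eta+\frac{\|y+v\|_*^2}b\Big)-d_\theta(y+v)^2\Big\}.$$
Up to an additive constant, the objective is
$$\kappa\|y+v\|_*^2-\|y+v\|^2+\max_{\tau(x_j)=\theta}\big\{2\langle y+v,x_j\rangle-\|x_j\|^2\big\},\qquad1+\eta\le\kappa\le C\eta^{-2}.$$
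By (A.1), $\kappa\|v\|_*^2-\|v\|^2\ge\eta\rho^2\|v\|_{\mathcal H}^2\ge\eta^2\|v\|_{\mathcal H}^2$. Lemma 6 below therefore applies in $\mathcal H$-orthonormal coordinates with $K=\eta^{-3}$. It supplies networks $\widetilde V_{\theta ab}$ within $\eta^2/4$ of $V_{\theta ab}$ on $\{\|y\|_{\mathcal H}\le1/\eta\}$. Set
$$g(y)=\max_{\theta,a}\Big\{\theta-\frac{A_0}2-(1+\eta)A_1a-\frac{4C_{\mathcal F}}{\eta^2}\sum_b\sigma\Big(-\widetilde V_{\theta ab}(y)-\frac{\eta^2}4\Big)\Big\}.$$

To implement $g$, run the at most $C\eta^{-5}$ subnetworks in sequence, carrying $y$ and the earlier outputs by $t=\sigma(t)-\sigma(-t)$. Then take maxima by $\max\{s,t\}=s+\sigma(t-s)$. The depth and the narrow widths are at most $\eta^{-C}=o(\ell)$. The wide layers are nonadjacent and have at most $J+\eta^{-C}\le W$ nodes. After inserting identity layers and zero nodes, the clipped function $g$ belongs to $\mathcal F_{\rm AW}$.

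**Step 3:** Suppose that $X$ is covered. For $\theta=\tau(X)$ and $a=\alpha(X)$, (A.2) and the Cauchy–Schwarz inequality give
$$d_\theta(x)^2\le(1+\eta)^2(a+\eta+\|x\|_*)^2\le(1+\eta)^2(a+\eta+b)\Big(a+\eta+\frac{\|x\|_*^2}b\Big)$$
for every $b$ and every $x$ in the fiber. Thus $V_{\theta ab}(y)\ge0$ for all $b$, and this term of $g$ carries no penalty. Hence
$$g(y)\ge F_0(X)-\eta-A_0/2-(1+\eta)A_1(\|X\|_*+\eta).$$

For the upper bound, take any $(\theta,a)$ and let $b=\alpha(X)$. If $V_{\theta ab}(y)<-\eta^2$, the penalty exceeds $2C_{\mathcal F}$, so the term is below $-C_{\mathcal F}\le F_0(X)$. Otherwise, evaluating the objective at $y+v=X$ gives $d_\theta(X)\le(1+\eta)(a+\|X\|_*+3\eta)$. Since $\theta\le F_0(X)+A_0+A_1d_\theta(X)$, the term is at most
$$F_0(X)+A_0/2+(1+\eta)A_1(\|X\|_*+3\eta).$$
So $g$ satisfies (A.4). As in Step 2 of Lemma 5, and accounting for Step 1 above,
$$\inf_{f\in\mathcal F_{\rm AW}}\mathcal E(f)\le(1+o(1))\psi(\rho).$$

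**Step 4:** A ReLU architecture with $S$ parameters and depth $L$ has pseudodimension $O(SL\log S)$ (Bartlett et al., 2019), and clipping does not increase it. A uniformly bounded class of pseudodimension $p$ satisfies the hypothesis of Lemma 4 with $H=O(p\log n)$ (Anthony and Bartlett, 1999, Theorem 12.2). Here $SL\le Cn/\ell$, so the remainder in Lemma 4 is $O(\ell^{-1/2}\log n)=o(\psi(\rho))$. Lemma 1 and Theorem 1 finish the proof. □

### A.3 Proofs of Results in Section 3

*Proof of Theorem 3.* By Theorem 1, it suffices to estimate the radius of information. This can be done for a single component.

**Step 1:** Let $u$ vanish on a grid that contains $0$ and $1$. For $h>0$, let $O$ be the union of the gaps longer than $h$. Apply Wirtinger's inequality on each of the other gaps, and then Hölder's inequality to the coefficients $\xi_k$ of $u$:
$$\int_{[0,1]\setminus O}u^2\le\frac{h^2}{\pi^2}\|u'\|^2\le h^2\sum_kk^2\xi_k^2\le h^2\|u\|^{2-2/m}\|u\|_{\mathcal H}^{2/m}.$$
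By Young's inequality, the last expression is at most $(1-1/m)\|u\|^2+h^{2m}\|u\|_{\mathcal H}^2/m$. Therefore
$$\|u\|^2\le h^{2m}\|u\|_{\mathcal H}^2+m\int_Ou^2.\tag{A.5}$$
In particular, a grid whose gaps are at most $h$ has radius of information at most $h^m$.

**Step 2:** Elements of $\mathcal H$ are periodic and have absolutely convergent Fourier series. If $u$ has complex Fourier coefficients $c_l$, then $\Lambda_{D,M}u=0$ means that
$$\sum_{l\equiv\nu\ ({\rm mod}\ M)}c_l=0\quad\text{for all }|\nu|\le(D-1)/2.$$
Write $u=u_1+u_2$, where $u_1$ contains the frequencies in these residue classes. The set of such frequencies is symmetric, so the two parts are real and orthogonal in both norms.

All discrete Fourier coefficients of $u_1$ vanish. Hence $u_1$ vanishes on the grid, and $\|u_1\|\le M^{-m}\|u_1\|_{\mathcal H}$ by Step 1. The part $u_2$ involves only $\varphi_k$ with $k>D$. It follows that $r(\Lambda_{D,M})\le\min\{D,M\}^{-m}$.

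Conversely, the map has rank at most $\min\{D,M\}$. Its kernel thus contains a nonzero combination of the first $\min\{D,M\}+1$ basis functions, and $r(\Lambda_{D,M})\ge(\min\{D,M\}+1)^{-m}$. For raw grid values, Step 1 and the same dimension count give $(M+1)^{-m}\le r\le M^{-m}$. □

### A.4 Proofs of Results in Section 4

*Proof of Theorem 4.* The lower bounds hold because the packing argument in the proof of Theorem 1 applies to fully observed curves. For (i), let $h$ be the largest gap. By (A.5), Lemma 5 applies with the norm $\rho\|\cdot\|_{\mathcal H}$, where $\rho=\max\{\delta_N,h^m\}\sim\delta_n$.

For (ii), put $h=\delta_N^{1/m}\asymp1/\log n$. We define a squared norm for one component and then sum over the components. Call a union of $m$ consecutive gaps a *block*, and let $\Delta(t)$ be the greatest length of a block containing $t$.

Suppose that $u$ vanishes on the grid. By Rolle's theorem, each of $u,u',\dots,u^{(m-1)}$ has a zero in every block $I$. Thus $\int_Iu^2\le|I|^{2m}\int_I|u^{(m)}|^2$. Every gap longer than $h$ lies in a block longer than $h$, and almost every point lies in at most $m$ blocks. By (A.5), the norm defined by
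$$\|x\|_*^2=\delta_N^2\|x\|_{\mathcal H}^2+m^2\int_0^1\Delta(t)^{2m}\,1\{\Delta(t)>h\}\,|x^{(m)}(t)|^2\,dt$$
is therefore admissible.

If $\Delta(t)>s$, then one of $(t-s/2,t)$ and $(t,t+s/2)$ lies in $[0,1]$ and contains fewer than $m$ grid points. The number $B$ of grid points in such an interval satisfies
$$\mathbb P(B<m)\le2^m\,\mathbb E2^{-B}\le2^me^{-c_M(M-1)s/4}.$$
Since $Mh$ is bounded away from zero,
$$\mathbb E\big[\Delta(t)^{2m}1\{\Delta(t)>h\}\big]\le C\sum_{l\ge1}\big((l+1)h\big)^{2m}e^{-cMhl}\le C\delta_N^2e^{-cMh}.$$
Finally, $\|x^{(m)}\|\le\pi^m\|x\|_{\mathcal H}$. Lemma 5 thus applies with $\rho^2=\delta_N^2(1+Ce^{-cM/\log n})$, which proves (ii). □

### A.5 Network Approximation Lemma

The construction unrolls an optimization algorithm into a network, an idea due to Gregor and LeCun (2010). The weights in Step 1 are the sparsemax weights of Martins and Astudillo (2016). Here $|\cdot|$ is the Euclidean norm and $C$ is an absolute constant.

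**Lemma 6.** *Let $K\ge\max\{2,\log J\}$, and let $(y,v)$ range over a Euclidean space of dimension at most $K$. Let*
$$\Psi(y,v)=Q(y,v)+\max_j\lambda_j(y,v).$$
*Assume that $Q$ is a quadratic form with $|Q(w)|\le K|w|^2$ and $Q(0,v)\ge|v|^2/K$. Assume that the $\lambda_j$ are at most $J$ affine functions with $|\lambda_j(0)|\le K$ and $|\nabla\lambda_j|\le K$.*

*Then a ReLU network of depth at most $K^C$ approximates $\min_v\Psi(y,v)$ within $1/K$ on $\{|y|\le K\}$. Its layers have at most $K^C$ nodes, except for pairwise nonadjacent layers with at most $J+K^C$ nodes.*

*Proof.* Fix $|y|\le K$, and let $v^*$ be the minimizer. Comparison with $v=0$ gives $|v^*|\le3K^3$. On $\Omega=\{v:|v-v^*|\le3K^3\}$ we have $|(y,v)|\le7K^3$, $|\lambda_j|\le8K^4$, and $|\nabla_vQ|\le14K^4$. Put $\Gamma=16K^4$ and $\varepsilon=(18K^3\Gamma^4)^{-1}$.

**Step 1:** Fix $v\in\Omega$. Write $\bar\lambda=\max_j\lambda_j$ and $\phi(s)=\sum_j\sigma(\lambda_j-s)$. The equation $\phi(s^*)=\varepsilon$ has a unique solution, which lies in $[\bar\lambda-\varepsilon,\bar\lambda)$. The numbers $p_j=\sigma(\lambda_j-s^*)/\varepsilon$ form a probability vector with $\sum_jp_j\lambda_j\ge\bar\lambda-\varepsilon$.

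The difference $\phi(s)-\varepsilon$ has the sign of $s^*-s$, and its absolute value is at least $\min\{\varepsilon,|s-s^*|\}$. Let $h_i=2^{-i}\Gamma$ and $s_0=0$. Define
$$s_i=s_{i-1}+{\rm clip}_{[-h_i,h_i]}\big(\Gamma(\phi(s_{i-1})-\varepsilon)/\varepsilon\big).$$
Each step is directed toward $s^*$ and has length at most $h_i$. Its length equals $h_i$ whenever $|s_{i-1}-s^*|\ge h_i$. By induction, $|s_i-s^*|\le h_i$.

After $I=\lceil\log_2(J\Gamma/\varepsilon^2)\rceil$ steps, put $\widetilde p_j=\sigma(\lambda_j-s_I)/\varepsilon$. Then
$$\sum_j|\widetilde p_j-p_j|\le\varepsilon,\qquad|s_I-\bar\lambda|\le2\varepsilon.$$

**Step 2:** Start from $v_0=0$ and set $v_{i+1}=v_i-\varepsilon g_i$, where
$$g_i=\nabla_vQ(y,v_i)+\sum_j\widetilde p_j\nabla_v\lambda_j$$
and the weights are computed at $v_i$. Suppose that $v_i\in\Omega$. With the weights $p_j$ held fixed, the quadratic function $\Psi_p=Q+\sum_jp_j\lambda_j$ satisfies
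$$\Psi_p(y,v^*)\le\Psi(y,v^*)\le\Psi(y,v_i)\le\Psi_p(y,v_i)+\varepsilon.$$
Expanding $\Psi_p$ about $v_i$ and then replacing $p$ by $\widetilde p$, we obtain
$$g_i\cdot(v_i-v^*)\ge|v_i-v^*|^2/K-\Gamma\varepsilon.$$
Since $|g_i|\le\Gamma$, it follows that
$$|v_{i+1}-v^*|^2\le(1-2\varepsilon/K)|v_i-v^*|^2+2\Gamma^2\varepsilon^2.$$
The fixed point of this recursion is $K\Gamma^2\varepsilon\le1$, so the iterates remain in $\Omega$. After $K^C$ steps, $|v_i-v^*|^2\le2K\Gamma^2\varepsilon$. The function $\Psi(y,\cdot)$ is $\Gamma$-Lipschitz on $\Omega$, so $\Psi(y,v_i)$ is then within $1/(3K)$ of the minimum.

**Step 3:** The form $Q$ is a linear combination of at most $K$ squares of linear forms. Piecewise linear interpolation of these squares, using $K^C$ nodes, evaluates $Q$ within $1/(3K)$ on $\{|w|\le7K^3\}$. The network outputs this value plus $s_I$, both computed at the last iterate. The total error is at most $2/(3K)+2\varepsilon\le1/K$.

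Each evaluation of $\phi$ or of $\sum_j\widetilde p_j\nabla_v\lambda_j$ is a linear function of one wide layer, with nodes $\sigma(\lambda_j-s)$. Clipping takes two ReLU nodes, and the other operations in Steps 1 and 2 are affine. We carry $(y,v,s)$ through the network with $O(K)$ nodes and place a narrow layer after each wide one. This gives the stated architecture. □
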